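# Hermite Target Field: The Bias–Variance Trade-off for Reference Batches in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is trained by regression on a noisy estimate of the score. The stable target field (STF) of Xu, Tong and Jaakkola lowers this noise with a batch of reference points, and was proposed as a way of exchanging bias for variance. We determine the best possible rate of that exchange, up to a doubly logarithmic factor in the exponent. STF itself has no bias, and it needs $N^{1-\varepsilon}$ references to reduce the total variance on a dataset of $N$ points to an $\varepsilon$ fraction. We prove that in the worst case no unbiased target does substantially better, even with unlimited preprocessing and adaptive search. A small bias removes this barrier. We construct a target from neighbors of the clean sample, with Hermite polynomial weights in place of the softmax. For fixed $\varepsilon$, on every dataset in every dimension, it attains the same variance and a vanishing total bias with $\exp(O((\log\log N)^2))$ references. For any distribution of intrinsic dimension $k$, a batch of size $\mathrm{poly}(k)$ gives any fixed relative accuracy, whereas softmax weights can require $e^{\Omega(k)}$. In general, for small total squared bias $\delta$, the logarithm of the optimal batch size is $\min\{\log N,\varepsilon^{-1}\log(1/\delta)\}$ up to a factor $O(\log\log N)$.

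## 1 Introduction

Diffusion models learn the score of a noised data distribution by denoising score-matching (**DSM**) (Vincent, 2011; Song et al., 2021a). Each training target points from a noisy input to the one clean sample that produced it, which we call the *source*. When many samples could have produced the input, this target has high variance.

Xu et al. (2023) addressed the problem with the *stable target field* (**STF**), a softmax average over a reference batch of size $n$. They described it as a trade of bias for variance and gave a variance bound of order $1/n$. The constant in that bound involves a divergence between the posterior and the data distribution, which can be exponentially large in the dimension. They closed by asking how the batch should be sampled, and suggested that neighbors of the source would work better. Behind both points lies one question: *how many references are needed for a given bias and variance, if the references and their weights are chosen as well as possible?*

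We answer this question without assumptions on the geometry of the data. Suppose that the variance, integrated over noise levels, is to be reduced to an $\varepsilon$ fraction of its DSM value, with a small integrated squared bias $\delta$. The smallest batch size $n^*$ that achieves this on all datasets of at most $N$ points satisfies

$$
\log n^*\;\approx\;\min\Big\{\log N,\ \frac1\varepsilon\log\frac1\delta\Big\},
$$

up to a factor $O(\log\log N)$. With no bias, the cost is polynomial in the size of the dataset. With a small bias, the size of the dataset almost disappears. The upper bound is attained by an explicit target, the *Hermite target field* (**HTF**). It uses only neighbors of the source, selected before the training noise is drawn.

The paper makes four contributions. **(1)** We show that no choice of neighbors frees softmax weights from an exponential dependence on dimension (Section 3). **(2)** We construct HTF (Section 4). **(3)** We bound its bias and variance for every data distribution, and show that on a finite dataset its batches can be drawn once and stored (Sections 5.1 and 5.2). **(4)** We prove a nearly matching lower bound for all procedures that read the noisy input through inner products, including adaptive ones (Sections 5.3 and 5.4).

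## 2 Background on diffusion models and training targets

Let $p_0$ be a distribution on $\mathbb R^d$ with finite second moment. At noise level $\sigma$, the training input is $y=x+\sigma z$, where $x\sim p_0$ and $z\sim\mathcal N(0,I)$ are independent. Other common forward processes reduce to this one (Appendix A). Write

$$
m_\sigma(y)=\mathbb E[x\mid y],\qquad \operatorname{mmse}(\sigma)=\mathbb E\|x-m_\sigma(y)\|^2 .
$$

The score is $(m_\sigma(y)-y)/\sigma^2$. A *target* is a square-integrable random vector $T$, and the network is regressed on $(T-y)/\sigma^2$. DSM takes $T=x$. The squared bias and the trace-of-covariance of the regression label are

$$
B_T(\sigma)=\sigma^{-4}\,\mathbb E\big\|\mathbb E[T\mid y]-m_\sigma(y)\big\|^2,\qquad
V_T(\sigma)=\sigma^{-4}\,\mathbb E\big\|T-\mathbb E[T\mid y]\big\|^2 .
$$

The second quantity is the variance measure of Xu et al. (2023). In particular, $V_{\rm DSM}=\sigma^{-4}\operatorname{mmse}$. We aggregate over noise levels by

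$$
\mathcal B_T=\int_0^\infty B_T\,d(\sigma^2),\qquad \mathcal V_T=\int_0^\infty V_T\,d(\sigma^2).
$$

This is the likelihood weighting. Under it, $\mathcal B_T/2$ is the contribution of the bias to the standard KL bound for the reverse SDE (Song et al., 2021b).

We also use the signal-to-noise ratio $\gamma=\sigma^{-2}$, for which $\sigma^{-4}d(\sigma^2)$ becomes $d\gamma$. The mmse is nonincreasing in $\gamma$. For a finitely supported distribution with Shannon entropy $H$, the I-MMSE formula of Guo et al. (2005) gives

$$
\int_0^\infty \operatorname{mmse}\;d\gamma=2H. \tag{1}
$$

A *dataset* is the uniform distribution on $N$ distinct points. By (1), every dataset has $\mathcal V_{\rm DSM}=2\log N$.

**Cost of a target.** An *$n$-query target* is computed by a procedure that knows $p_0$, $\sigma$ and the source $x$. It may use an independent random seed and unlimited computation. It sees $y$ only through $n\ge1$ inner products $\langle v_1,y\rangle,\dots,\langle v_n,y\rangle$, where each $v_i$ may depend on earlier answers. Likelihood ratios and comparisons of distances from $y$ are functions of such inner products. The model therefore covers importance sampling, Metropolis chains on the dataset, and searches through trees, graphs or projection-based hash tables.

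A *neighborhood batch* is the special case in which the $v_i$ are data points chosen from $x$, $\sigma$ and the seed alone. Our upper bounds use neighborhood batches. Our main lower bound applies to all $n$-query targets. Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences.

## 3 Understanding the limits of softmax weights

Given references $x_1,\dots,x_n$ and weights $a_j>0$, all chosen independently of $z$, the softmax target is

$$
T=\sum_{j=1}^n\pi_jx_j,\qquad \pi_j\propto a_j\exp\big(-\|y-x_j\|^2/2\sigma^2\big). \tag{2}
$$

STF takes $a_j=1$ and a batch consisting of the source and $n-1$ further samples. Call a batch *exchangeable* if, given the batch as an unordered multiset, the source is a uniformly random element of it. The STF batch is exchangeable, whether it is sampled with or without replacement.

**Proposition 1.**

(a) *With an exchangeable batch and $a_j=1$, the target (2) is exactly unbiased, and for every $p_0$ and $\sigma$,*
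$$
\sigma^2\big(V_{\rm DSM}(\sigma)-V_T(\sigma)\big)\le 2\log n .
$$
*On any dataset of $N$ points, STF sampled without replacement has $\mathcal V_{\rm STF}=2\log(N/n)$.*

(b) *Let $p_0=\mathcal N(0,I_k)$ and $\sigma=1$. For any neighborhood batch and any weights $a_j$, if the target (2) has $B_T+V_T\le V_{\rm DSM}/8$, then $n\ge e^{k/80}/\sqrt2$.*

The proof is in Appendix B.1. The unbiasedness in (a) is essentially known (Section 6), and the rest of (a) is a short consequence of (1). The total effect of STF thus does not depend on the geometry of the dataset. For $N=50{,}000$ and $n=4096$, it divides the total variance by about $4.3$. Reaching an $\varepsilon$ fraction takes $N^{1-\varepsilon}$ references.

Part (b) shows that the exponential cost remains if we choose better neighbors and accept a bias. The weights have to change as well.

## 4 Treating the target as a polynomial in the noise

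**An ideal target.** Fix a slightly smaller noise level $\tau=\rho\sigma$ with $\rho<1$, and define

$$
T^\circ(x,z)=\mathbb E_{w\sim\mathcal N(0,I)}\;m_\tau\big(x+\tau(\rho z+\sqrt{1-\rho^2}\,w)\big). \tag{3}
$$

The argument of $m_\tau$ is an intermediate point of the forward process between $x$ and $y$. As a result, $T^\circ$ is exactly unbiased. Its variance is at most $\operatorname{mmse}(\sigma)-\operatorname{mmse}(\tau)$, which is a small fraction of $\operatorname{mmse}(\sigma)$ on average over noise levels.

For a fixed source, (3) is also an Ornstein–Uhlenbeck smoothing in $z$. Its Hermite coefficients therefore decay geometrically, however irregular $m_\tau$ may be. These coefficients are averages of posterior cumulant tensors, and they do not depend on $z$. We estimate them from neighbors of $x$.

**Neighbors.** To draw a *$q$-tuple of neighbors* of $x$, form $y'=x+\tau z'$ with fresh Gaussian noise $z'$. Then sample $x_1,\dots,x_q$ independently from the posterior of the clean point given $y'$ at level $\tau$. Combine them with roots of unity:

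$$
\xi=\sum_{j=1}^q e^{2\pi\mathrm i j/q}\,(x_j-x)\in\mathbb C^d. \tag{4}
$$

By a formula of Good (1975), the rank-one tensor $\xi^{\otimes q}/q$ is an unbiased estimate of the $q$-th cumulant. Its size is governed by distances between confusable data points, so the ambient dimension never enters.

**Weights.** Write $u\cdot v=\sum_iu_iv_i$, without complex conjugation. Let

$$
h_r(a,b)=\sum_{0\le j\le r/2}\frac{(-1)^j\,r!}{2^j\,j!\,(r-2j)!}\,a^{r-2j}b^j
$$

be the Hermite polynomial with variance parameter $b$. For each $q=1,\dots,K$, draw $L$ independent tuples and form the vectors $\xi_{q,1},\dots,\xi_{q,L}$. The Hermite target field is

$$
T_{\rm HTF}=x+\sum_{q=1}^K\frac1{q!\,L}\sum_{l=1}^L\operatorname{Re}\Big[\xi_{q,l}\;h_{q-1}\Big(\frac{\xi_{q,l}\cdot z}{\sigma},\frac{\xi_{q,l}\cdot\xi_{q,l}}{\sigma^2}\Big)\Big]. \tag{5}
$$

This is a signed combination of a neighborhood batch of size $n=1+LK(K+1)/2\le2LK^2$. Given the batch, it takes $O(nd)$ arithmetic operations. For $K=1$ it is the mean of the neighbors. For $K=2$ it adds an estimated local covariance matrix applied to $z/\sigma$.

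> **Algorithm 1: One training step with HTF**
>
> 1. Sample a source $x$ and a noise level $\sigma$, and set $\tau<\sigma$.
> 2. Draw the vectors $\xi_{q,l}$ in (4), or read them from a stored table.
> 3. Sample $z\sim\mathcal N(0,I)$ and set $y=x+\sigma z$.
> 4. Compute $T_{\rm HTF}$ by (5).
> 5. Take a gradient step on the weighted squared error between the network output at $(y,\sigma)$ and $(T_{\rm HTF}-y)/\sigma^2$.

## 5 Analysis

We first bound the bias and variance of HTF for arbitrary distributions and for finite datasets. We then prove the lower bound and combine the two.

### 5.1 Bias and variance for arbitrary data

Let $x'$ be one posterior sample given $x+\tau z'$, where $x\sim p_0$, and set

$$
M_q(\tau)=\mathbb E\big(\|x-x'\|/\tau\big)^{2q}.
$$

Thus $M_1(\tau)=2\operatorname{mmse}(\tau)/\tau^2$ is twice the optimal noise-prediction loss.

**Theorem 1.** *For every $p_0$, all $0<\tau<\sigma$ and all $K,L\ge1$, put*
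$$
\Delta=\Big(\frac\tau\sigma\Big)^{2K}\operatorname{mmse}(\tau)+\frac{\tau^2}{L}\sum_{q=1}^K\frac{(eq)^q}{q}M_q(\tau).
$$
*Then*
$$
\sigma^4B_{\rm HTF}(\sigma)\le\Delta,\qquad 
\sigma^4V_{\rm HTF}(\sigma)\le2\big(\operatorname{mmse}(\sigma)-\operatorname{mmse}(\tau)\big)+2\Delta .
$$

The proof is in Appendix B.2. To interpret the bound, recall that a set has *doubling dimension* at most $k$ if each of its balls can be covered by $2^k$ balls of half the radius. Any subset of a $k$-dimensional subspace has doubling dimension $O(k)$.

**Corollary 1.** *Suppose that the support of $p_0$ has doubling dimension at most $k$, where $k\ge1$. Given $\varepsilon,\theta\in(0,\frac12]$, take $\tau^2=e^{-\varepsilon/2}\sigma^2$ and $K=\lceil\frac2\varepsilon\log\frac1\theta\rceil$. With a batch of size $n\le(k+K)^{CK}$, HTF satisfies*
$$
B_{\rm HTF}(\sigma)\le\theta\big(V_{\rm DSM}(\sigma)+\sigma^{-2}\big)\quad\text{for every }\sigma .
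$$
*Moreover, for all $0<\sigma_m<\sigma_M$,*
$$
\int_{\sigma_m\le\sigma\le\sigma_M}V_{\rm HTF}\,d(\sigma^2)\le(\varepsilon+2\theta)\int_{\sigma\ge\sigma_m}V_{\rm DSM}\,d(\sigma^2)+4\theta\log\frac{\sigma_M}{\sigma_m}.
$$

See Appendix B.3 for the proof. For fixed $\varepsilon$ and $\theta$, the batch size is polynomial in $k$, in contrast to Proposition 1(b). No density, smoothness or connectivity is assumed.

### 5.2 Finite datasets and stored batches

On a dataset, drawing a tuple of neighbors takes a pass over the data. Since the tuples do not depend on the training noise, this can be done in advance.

Fix $\eta\in(0,1]$ and draw $U$ uniformly from $[0,\eta)$. Consider the grid of levels $\tau$ with $\log\tau^{-2}\in U+\eta\mathbb Z$. For each data point and each grid level, draw one batch and store it. At noise level $\sigma$, use the grid level with $\log(\sigma^2/\tau^2)\in[\eta,2\eta)$. A training range $[\sigma_m,\sigma_M]$ uses $O(1+\eta^{-1}\log(\sigma_M/\sigma_m))$ grid levels.

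**Theorem 2.** *Consider any dataset of $N\ge2$ points in any dimension, and put*
$$
\Delta_N=2e^{-\eta K}\log N+\frac2L\big(16eK(K+\log N)\big)^K .
$$
*With probability at least $\frac12$ over the stored table, the resulting deterministic target satisfies*
$$
\mathcal B_{\rm HTF}\le\Delta_N,\qquad \mathcal V_{\rm HTF}\le4\eta\,\mathcal V_{\rm DSM}+2\Delta_N .
$$

The proof is in Appendix B.4. The bias here is that of the fixed table, so the guarantee holds however often the table is reused with fresh noise.

Fix $\varepsilon$ and take $\eta=\varepsilon/8$. With $K=\lceil\eta^{-1}\log(8/\varepsilon)\rceil$, a batch of size $\mathrm{polylog}(N)$ makes both totals at most $\varepsilon\mathcal V_{\rm DSM}$. With $K$ of order $\log\log N$, a batch of size $\exp(O((\log\log N)^2))$ also gives $\mathcal B_{\rm HTF}\le1/\log N$.

### 5.3 A lower bound for adaptive targets

The next theorem shows that the bias of HTF cannot be removed, and bounds how fast it can decay.

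**Theorem 3.** *Let $N\ge3$, and let the dataset consist of the standard basis vectors of $\mathbb R^N$. If an $n$-query target has $\mathcal B_T\le\delta$, where $0\le\delta\le1/\log N$, then*
$$
\mathcal V_T\;\ge\;2\log\min\Big\{\frac{N}{n\log^2N},\ \frac1\delta\Big\}-25 .
$$

The proof, in Appendix B.5, tests the target against a field that detects unusually large coordinates of $y$. A nearly unbiased target must correlate with this field. With few queries it can do so only through the coordinate of the source, which forces it to keep much of the DSM variance.

For $\delta=0$, the bound is $2\log(N/n)-O(\log\log N)$. By Proposition 1(a), the original STF with uniform batches is therefore minimax optimal among unbiased targets, up to this additive term.

### 5.4 The optimal trade-off

Let $n^*(N,\varepsilon,\delta)$ be the least $n$ such that every dataset of at most $N$ points, in every dimension, has an $n$-query target with $\mathcal V_T\le\varepsilon\mathcal V_{\rm DSM}$ and $\mathcal B_T\le\delta$.

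**Theorem 4.** *There are universal constants $c,C>0$ such that the following holds. Let $N\ge16$, $0<\varepsilon\le\frac12$ and $0\le\delta\le c/\log N$, and set $\Lambda=\min\{\log N,\ \varepsilon^{-1}\log(1/\delta)\}$. Then*
$$
\frac\Lambda5-C\;\le\;\log n^*(N,\varepsilon,\delta)\;\le\;C\,\Lambda\log\log N .
$$
*For unbiased targets,*
$$
c\,\frac{N^{1-\varepsilon}}{\log^2N}\;\le\;n^*(N,\varepsilon,0)\;\le\;\lceil N^{1-\varepsilon}\rceil .
$$
*Both upper bounds are attained by neighborhood batches.*

The proof is in Appendix B.6. When $\Lambda<\log N$, the theorem says that the best worst-case variance fraction is about $\log(1/\delta)/\log n$, up to the factor $\log\log N$. It also says that adaptive search can improve the worst-case value of $\log n$ by at most this factor.

## 6 Related work

**Reference batches.** Xu et al. (2023) introduced STF and the variance measure used here. Yang et al. (2026) proved exact unbiasedness when the source is drawn uniformly from an i.i.d. batch, and derived the asymptotic $1/n$ variance for a fixed distribution. Because the target is symmetric in the batch, their unbiasedness result applies to STF too. The same identity underlies iterated importance resampling (Cardoso et al., 2022). Niedoba et al. (2024) reduce variance using nearest neighbors of the *noisy* input, which requires a new search for each input. Theorem 3 charges for the queries of that search. Bertrand et al. (2025) study closed-form targets in flow matching. All these estimators use importance weights. To our knowledge, neither a batch size polynomial in the intrinsic dimension for general distributions nor a bias–variance lower bound over general targets was previously known.

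**Importance sampling and query lower bounds.** Chatterjee and Diaconis (2018) showed that the sample size needed for importance sampling is exponential in a KL divergence. A related threshold governs the collapse of the empirical score (Biroli et al., 2024; Hunt et al., 2026). Proposition 1 reflects the same phenomenon. Xun and Price (2026) bound the number of score evaluations needed for sampling, whereas we bound the cost of one training target. Our accounting of adaptive queries is in the spirit of the adaptive sensing bounds of Arias-Castro et al. (2013).

**Polynomial approximation and bootstrapping.** Gatmiry et al. (2024) and Chen et al. (2024) learn Gaussian mixtures through piecewise polynomial approximations of the score. The former use Gaussian noise stability, and are the closest precedent for our expansion. We expand around the source and change the target to (3). This makes the degree needed for a given relative error independent of the data. The martingale property behind (3) is used by Daras et al. (2023) and Kumar et al. (2025) to relate networks across noise levels. The other borrowed ingredients are the identity between derivatives of the posterior mean and posterior cumulants (see Dytso et al., 2023), Good's formula, and Maurey's method of approximating an average by sampling (Pisier, 1981).

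## 7 Conclusion

Neighbors of the source do give far better training targets, as Xu et al. (2023) expected. To obtain this gain on all data, one must replace the softmax and accept a small bias. HTF does both, and its batch size is optimal up to a factor $\log\log N$ in the exponent. We have not closed that gap.

Our results concern the variance of the target and the number of references per training example. The constants are large, the direct construction of the stored table takes time quadratic in $N$, and we report no experiments. Whether low-order versions of (5) speed up the training of real networks remains to be tested.

## References

- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- Q. Bertrand, A. Gagneux, M. Massias, R. Emonet. On the closed-form of flow matching: generalization does not arise from target stochasticity. *NeurIPS*, 2025.
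- G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
- G. Cardoso, S. Samsonov, A. Thin, E. Moulines, J. Olsson. BR-SNIS: bias reduced self-normalized importance sampling. *NeurIPS*, 2022.
- S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. Preprint, 2024.
- G. Daras, Y. Dagan, A. Dimakis, C. Daskalakis. Consistent diffusion models. *NeurIPS*, 2023.
- A. Dytso, H. V. Poor, S. Shamai. Conditional mean estimation in Gaussian noise: a meta derivative identity with applications. *IEEE Trans. Inf. Theory*, 2023.
- K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
- I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.*, 1975.
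- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- H. Hunt, M. Kamb, S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041, 2026.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- S. Kumar, D. Nagaraj, P. Sarkar. Dimension-free score matching and time bootstrapping for diffusion models. Preprint, 2025.
- M. Niedoba et al. Nearest neighbour score estimators for diffusion generative models. *ICML*, 2024.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021a.
- Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021b.
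- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.
- Y. Xu, S. Tong, T. Jaakkola. Stable target field for reduced variance score estimation in diffusion models. *ICLR*, 2023.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- D. Yang et al. Stable Velocity: a variance perspective on flow matching. *ICML*, 2026.

# Appendix

## A HTF for common diffusion models

VE, VP, EDM and Gaussian flow matching all use inputs of the form $x_t=\alpha_tx+s_tz$. Where $\alpha_t>0$, set $y=x_t/\alpha_t$ and $\sigma=s_t/\alpha_t$. The labels for score, noise and velocity prediction are obtained by substituting $T_{\rm HTF}$ for $T$ in

$$
\frac{\alpha_tT-x_t}{s_t^2},\qquad \frac{x_t-\alpha_tT}{s_t},\qquad \dot\alpha_tT+\dot s_t\,\frac{x_t-\alpha_tT}{s_t}.
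$$

Each label is affine in $T$ given $x_t$, so Theorem 1 applies after a deterministic rescaling. For VE training with log-uniform $\sigma$ and loss weight $\sigma^2$, the weighting is proportional to $d(\sigma^2)$ on the training range.

## B Proofs

### B.1 Proof of Proposition 1

**(a)** Let $S$ be the unordered batch. By Bayes' rule, $T=\mathbb E[x\mid y,S]$, so $\mathbb E[T\mid y]=m_\sigma(y)$. By orthogonality of conditional expectations,

$$
\sigma^4(V_{\rm DSM}-V_T)=\mathbb E\|x-T\|^2=\mathbb E\operatorname{mmse}_S(\sigma),
$$

where $\operatorname{mmse}_S$ refers to the empirical distribution of $S$. For fixed $S$, this function is nonincreasing in $\gamma$ and has integral at most $2\log n$ by (1). Hence $\gamma\operatorname{mmse}_S\le2\log n$, which is the first claim. If $S$ is a uniform $n$-subset of a dataset, the integral equals $2\log n$. Thus $\mathcal V_{\rm STF}=2\log N-2\log n$.

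**(b)** Here $m_1(y)=y/2$ and $V_{\rm DSM}=k/2$, so the hypothesis reads $\mathbb E\|T-y/2\|^2\le k/16$. It implies

$$
A:=\mathbb E\langle T,z\rangle\ge\frac k2-\frac k4=\frac k4,\qquad \mathbb E\|T\|^2\le\Big(\sqrt{k/2}+\sqrt k/4\Big)^2\le k .
$$

Gaussian integration by parts in $z$, with the source and batch fixed, gives $A=\mathbb E\sum_j\pi_j\|x_j-T\|^2$. Hence $\mathbb E\sum_j\pi_j\|x_j\|^2\le k+A$.

Put $g_j=\langle x_j,z\rangle/\|x_j\|$, with $g_j=0$ if $x_j=0$. Since $\mathbb Ee^{g_j^2/4}\le\sqrt2$, Jensen's inequality gives $\mathbb E\max_jg_j^2\le4\log(\sqrt2n)$. By Cauchy–Schwarz,

$$
A^2=\Big(\mathbb E\sum_j\pi_j\|x_j\|g_j\Big)^2\le4(k+A)\log(\sqrt2n).
$$

As $A\ge k/4$, we have $A^2/(k+A)\ge k/20$, and the claim follows. ∎

### B.2 Proof of Theorem 1

Let $H_r(z)=\mathbb E_g(z+\mathrm ig)^{\otimes r}$, with $g\sim\mathcal N(0,I)$, be the Hermite tensors. We use the following standard facts (Janson, 1997), where a dot denotes contraction of $r$ indices.

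- Hermite tensors of different orders are orthogonal. For a symmetric real or complex tensor $A$ of order $r$, $\mathbb E|A\cdot H_r(z)|^2=r!\|A\|^2$.
- A smooth $f$ whose derivatives grow polynomially has the $L^2$ expansion $f=\sum_r f_r$, where $f_r=\mathbb E[\nabla^rf]\cdot H_r/r!$.
- $\mathbb E_wH_r(\rho z+\sqrt{1-\rho^2}\,w)=\rho^rH_r(z)$.

The binomial theorem also gives $\xi^{\otimes r}\cdot H_r(z)=h_r(\xi\cdot z,\xi\cdot\xi)$ for $\xi\in\mathbb C^d$.

**Step 1: The ideal target is unbiased and has small variance.**

Let $\tilde z=\rho z+\sqrt{1-\rho^2}\,w$ and $\tilde y=x+\tau\tilde z$. The Gaussian vector $y-\tilde y=\sigma z-\tau\tilde z$ has covariance $(\sigma\rho-\tau)I=0$ with $\tilde z$. It is therefore independent of $(x,\tilde y)$, and $\mathbb E[x\mid\tilde y,y]=m_\tau(\tilde y)$. Consequently,

$$
\mathbb E[m_\tau(\tilde y)\mid y]=m_\sigma(y),\qquad \mathbb E\|m_\tau(\tilde y)-m_\sigma(y)\|^2=\operatorname{mmse}(\sigma)-\operatorname{mmse}(\tau).
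$$

Now $T^\circ=\mathbb E[m_\tau(\tilde y)\mid x,z]$, and $y$ is a function of $(x,z)$. The tower property and Jensen's inequality give

$$
\mathbb E[T^\circ\mid y]=m_\sigma(y),\qquad \mathbb E\|T^\circ-m_\sigma(y)\|^2\le\operatorname{mmse}(\sigma)-\operatorname{mmse}(\tau).
$$

Since $\sigma^4V_T\le\mathbb E\|T-m_\sigma(y)\|^2$, every target $T$ satisfies

$$
\sigma^4B_T\le\mathbb E\|T-T^\circ\|^2,\qquad
\sigma^4V_T\le2\big(\operatorname{mmse}(\sigma)-\operatorname{mmse}(\tau)\big)+2\,\mathbb E\|T-T^\circ\|^2. \tag{6}
$$

**Step 2: Expand around the source.**

Fix $x$ and let $f(z)=m_\tau(x+\tau z)-x$. Let $\kappa_q(u)$ be the $q$-th cumulant tensor of $x'-x$, where $x'$ follows the posterior at level $\tau$ given the observation $u$. These posteriors form an exponential family with natural parameter $u/\tau^2$, so

$$
\nabla^rf(z)=\tau^{-r}\kappa_{r+1}(x+\tau z).
$$

These derivatives grow polynomially. Indeed, with $p_\tau$ the density of the observation,

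$$
\mathbb E\big[e^{\|x'-u\|^2/2\tau^2}\mid u\big]=(2\pi\tau^2)^{-d/2}/p_\tau(u),
$$

and $\log(1/p_\tau(u))$ grows at most quadratically. Markov's inequality then bounds each posterior moment by a polynomial in $\|u\|$.

Put $\bar\kappa_q=\mathbb E_{z'}\kappa_q(x+\tau z')$. Since $\rho/\tau=1/\sigma$,

$$
T^\circ=x+\sum_{r\ge0}\rho^rf_r(z)=x+\sum_{q\ge1}\frac{\bar\kappa_q\cdot H_{q-1}(z)}{(q-1)!\,\sigma^{q-1}} .
$$

Let $T^\circ_K$ keep only the terms with $q\le K$. By orthogonality, $\mathbb E_z\|T^\circ-T^\circ_K\|^2\le\rho^{2K}\mathbb E_z\|f\|^2$. Averaging over $x$ gives

$$
\mathbb E\|T^\circ-T^\circ_K\|^2\le\rho^{2K}\operatorname{mmse}(\tau). \tag{7}
$$

**Step 3: Neighbors estimate the coefficients.**

Condition on $x$ and on the observation $y'$ used to draw a $q$-tuple. Fix $v\in\mathbb R^d$. The cumulant generating function of $v\cdot(x_1-x)$ is

$$
\Phi(s)=\sum_{r\ge1}\big(\kappa_r(y')\cdot v^{\otimes r}\big)\frac{s^r}{r!},
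$$

and it is analytic near $0\in\mathbb C$. Let $\omega=e^{2\pi\mathrm i/q}$. The sum $\sum_j\omega^{jr}$ equals $q$ if $q$ divides $r$, and is zero otherwise. By independence of the tuple,

$$
\mathbb Ee^{s\,v\cdot\xi}=\exp\sum_{j=1}^q\Phi(\omega^js)=1+q\,\big(\kappa_q(y')\cdot v^{\otimes q}\big)\frac{s^q}{q!}+O(s^{2q}).
$$

Comparing coefficients and polarizing gives $\mathbb E[\xi^{\otimes q}\mid x,y']=q\,\kappa_q(y')$. Hence $\mathbb E[\xi^{\otimes q}\mid x]=q\bar\kappa_q$.

The bracket in (5) equals $\sigma^{1-q}\,\xi^{\otimes q}\cdot H_{q-1}(z)$, and the tuples are independent of $z$. Therefore $\mathbb E[T_{\rm HTF}\mid x,z]=T^\circ_K$.

**Step 4: Bound the sampling error.**

Given $(x,z)$, the summands in (5) are independent. We bound each variance by a second moment and then integrate over $z$:

$$
\mathbb E\|T_{\rm HTF}-T^\circ_K\|^2\le\frac1L\sum_{q=1}^K\frac{(q-1)!}{(q!)^2}\,\frac{\mathbb E\|\xi_{q,1}\|^{2q}}{\sigma^{2q-2}} .
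$$

Minkowski's inequality applied to (4) gives $\mathbb E\|\xi_{q,1}\|^{2q}\le(q\tau)^{2q}M_q(\tau)$. Using $\tau\le\sigma$ and $q!\ge(q/e)^q$, we obtain

$$
\mathbb E\|T_{\rm HTF}-T^\circ_K\|^2\le\frac{\tau^2}L\sum_{q=1}^K\frac{(eq)^q}{q}M_q(\tau). \tag{8}
$$

For a fixed source and batch, $T_{\rm HTF}-T^\circ_K$ is a polynomial in $z$ of degree below $K$. The remainder $T^\circ-T^\circ_K$ is orthogonal to all such polynomials. Thus the two squared errors add:

$$
\mathbb E_z\|T_{\rm HTF}-T^\circ\|^2=\mathbb E_z\|T_{\rm HTF}-T_K^\circ\|^2+\mathbb E_z\|T_K^\circ-T^\circ\|^2. \tag{9}
$$

By (7)–(9), $\mathbb E\|T_{\rm HTF}-T^\circ\|^2\le\Delta$, and (6) completes the proof. ∎

We record one estimate for later use. For $D\ge1$ the terms $(eqD)^q/q$ increase with $q$, so

$$
\sum_{q=1}^K\frac{(eqD)^q}{q}\le(eKD)^K. \tag{10}
$$

### B.3 Proof of Corollary 1

**Step 1: Bound the moments.**

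Let $\hat x$ be a point of the support nearest to $y'=x+\tau z'$. Then $\|\hat x-x\|^2\le2\tau\langle z',\hat x-x\rangle$.

Fix $x$ and $r>0$. Let $G_r$ be the supremum of $\langle z',u-x\rangle$ over support points $u$ within distance $2r$ of $x$. For $s\le 2r$, these points can be covered by $(4r/s)^k$ balls of radius $s$. Dudley's inequality and Gaussian concentration (Vershynin, 2018) give

$$
\mathbb EG_r\le C_0r\sqrt k,\qquad \Pr(G_r\ge\mathbb EG_r+t)\le e^{-t^2/8r^2},
$$

with $C_0$ universal. The event $r<\|\hat x-x\|\le2r$ implies $G_r\ge r^2/2\tau$. For $r\ge4C_0\tau\sqrt k$, its probability is therefore at most $e^{-r^2/128\tau^2}$. Summing over dyadic $r$ gives

$$
\big(\mathbb E\|\hat x-x\|^{2q}\big)^{1/2q}\le C\tau\sqrt{k+q}.
$$

The pair $(x',y')$ has the same law as $(x,y')$, so the same bound holds for $\hat x-x'$. Hence $M_q(\tau)\le D^q$ for all $\tau$ and all $q\le K$, where $D=C(k+K)$.

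**Step 2: Choose the batch and integrate.**

Take $L=\lceil(eKD)^K/\theta\rceil$. Since $1/\theta\le e^K$, the batch size is at most $(k+K)^{CK}$. We have $(\tau/\sigma)^{2K}\le\theta$, so (10) gives $\Delta\le\theta(\operatorname{mmse}(\sigma)+\sigma^2)$. This proves the bias bound.

Write $\varphi(\gamma)=\operatorname{mmse}(\gamma^{-1/2})$. For $s>0$, a change of variables gives

$$
\int_0^{\gamma_1}\big(\varphi(\gamma)-\varphi(e^s\gamma)\big)d\gamma\le(1-e^{-s})\int_0^{\gamma_1}\varphi\,d\gamma\le s\int_0^{\gamma_1}\varphi\,d\gamma. \tag{11}
$$

The integrand on the left is nonnegative. Integrate the variance bound of Theorem 1 over $\sigma_M^{-2}\le\gamma\le\sigma_m^{-2}$, and apply (11) with $s=\varepsilon/2$ and $\gamma_1=\sigma_m^{-2}$. This gives the second claim. ∎

### B.4 Proof of Theorem 2

**Step 1: Bound the moments integrated over noise levels.**

Consider a level with signal-to-noise ratio $\gamma$. Let $\phi_i$ be the Gaussian density centered at the data point $u_i$. For $i\ne j$, the source $x$ and a posterior sample $x'$ satisfy

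$$
\Pr(x=u_i,\,x'=u_j)=\frac1N\int\frac{\phi_i\phi_j}{\sum_l\phi_l}\le\frac1{2N}\int\sqrt{\phi_i\phi_j}=\frac{e^{-\gamma\|u_i-u_j\|^2/8}}{2N}. \tag{12}
$$

Put $R=\gamma\|x-x'\|^2$ and $D=16(K+\log N)$, and let $q\le K$. Since $\mathbb ER=2\gamma\operatorname{mmse}$, formula (1) gives

$$
\int_0^\infty\mathbb E[R^q;R\le D]\,\frac{d\gamma}\gamma\le4D^{q-1}\log N .
$$

For the remaining part, use (12) and substitute $s=\gamma\|u_i-u_j\|^2$ for each pair. The function $s^{q-1}e^{-s/16}$ decreases for $s\ge D$, so

$$
\int_0^\infty\mathbb E[R^q;R>D]\,\frac{d\gamma}\gamma\le\frac N2\int_D^\infty s^{q-1}e^{-s/8}ds\le8ND^{q-1}e^{-D/8}\le D^{q-1}.
$$

Adding the two parts gives

$$
\int_0^\infty M_q(\gamma^{-1/2})\,\frac{d\gamma}\gamma\le D^q. \tag{13}
$$

**Step 2: Fix the table.**

Let $Q=\int_0^\infty\mathbb E_{x,z}\|T_{\rm HTF}-T^\circ_K\|^2d\gamma$. This is a function of the offset $U$ and the stored batches. For each $\sigma$, the variable $\log(\sigma^2/\tau^2)$ is uniform on $[\eta,2\eta)$. The measure $d\gamma/\gamma$ is invariant under scaling, and $\tau^2\le1/\gamma$. Hence (8), (13) and (10) give $\mathbb EQ\le(eKD)^K/L$.

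By Markov's inequality, $Q\le2(eKD)^K/L$ with probability at least $\frac12$. Fix such a table. Statements (6), (7) and (9) hold for every fixed table. Since $\rho^{2K}\operatorname{mmse}(\tau)\le e^{-\eta K}\operatorname{mmse}(\sigma)$,

$$
\int_0^\infty\mathbb E_{x,z}\|T_{\rm HTF}-T^\circ\|^2d\gamma\le2e^{-\eta K}\log N+Q\le\Delta_N .
$$

Moreover $\tau^{-2}\le e^{2\eta}\gamma$, so (11) bounds the integral of $\operatorname{mmse}(\sigma)-\operatorname{mmse}(\tau)$ by $2\eta\mathcal V_{\rm DSM}$. Integrating (6) proves the theorem. ∎

### B.5 Proof of Theorem 3

Let the source be $e_J$, and put $\zeta=y/\sigma=\sqrt\gamma\,e_J+z$. Fix $b\ge1$, to be chosen later, and let $g\sim\mathcal N(0,1)$. Define

$$
w(s)=e^{\sqrt\gamma s-\gamma/2},\qquad a(s)=\frac{w(s)}{w(s)+b},\qquad \bar a=\mathbb Ea(g)\le\frac1b .
$$

The test field is $\Psi=(a(\zeta_j)-\bar a)_{j\le N}$. It is a function of $y$ alone.

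**Step 1: Few queries reveal little of $\Psi$ away from the source.**

We may assume $n\le N-1$, since otherwise the claimed bound is negative. Give the procedure $\zeta_J$ for free. Apply Gram–Schmidt to the queries and replace redundant ones. We may then assume that it makes exactly $n$ queries $v_1,\dots,v_n$, which are orthonormal and orthogonal to $e_J$. Let $\mathcal F$ be generated by $J$, $\zeta_J$, the seed and the answers $g_i=\langle v_i,z\rangle$.

By induction on $i$, each $g_i$ is standard normal given the past, and the noise in the unqueried directions remains standard Gaussian. Thus, for $j\ne J$, the law of $\zeta_j$ given $\mathcal F$ is $\mathcal N(\mu_j,1-\ell_j)$, where

$$
\mu_j=\sum_ig_iv_{ij},\qquad \ell_j=\sum_iv_{ij}^2 .
$$

For the rest of this step, condition on $J$ and let sums run over $j\ne J$. We have $\mathbb E\mu_j=0$ and $\sum_j\ell_j=\mathbb E\sum_j\mu_j^2=n$. Put

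$$
W_j=\mathbb E[w(\zeta_j)\mid\mathcal F]=e^{\sqrt\gamma\mu_j-\gamma\ell_j/2},\qquad \alpha_j=\mathbb E[a(\zeta_j)\mid\mathcal F]\le W_j/b .
$$

Since $\mathbb EW_j=1$,

$$
\sum_j\mathbb E(W_j-1-\log W_j)=\gamma n/2, \tag{14}
$$

and each $W_j-1-\log W_j$ is nonnegative. We distinguish two cases.

If $W_j>4$, then
$$
(\alpha_j-\bar a)^2\le\max(\alpha_j,\bar a)\le \frac{W_j}b\le\frac3b(W_j-1-\log W_j).
$$

If $W_j\le4$, then $(\sqrt{\alpha_j}+\sqrt{\bar a})^2\le9/b$. The function $\sqrt a$ is $\frac{\sqrt\gamma}2$-Lipschitz. Compare $\mu_j+\sqrt{1-\ell_j}\,g$ with $g$, and use the triangle inequality in $L^2$. This gives $(\sqrt{\alpha_j}-\sqrt{\bar a})^2\le\frac\gamma4(\mu_j^2+\ell_j)$, and hence
$$
(\alpha_j-\bar a)^2\le\frac{9\gamma}{4b}(\mu_j^2+\ell_j).
$$

Adding the two bounds and using (14), we get

$$
\mathbb E\sum_{j\ne J}(\alpha_j-\bar a)^2\le\frac{6\gamma n}b. \tag{15}
$$

**Step 2: Test the target against $\Psi$.**

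Write $m=m_\sigma(y)$ and $\beta=\mathbb E[T\mid y]-m$. Since $T$ is $\mathcal F$-measurable, expanding $\mathbb E\|T-\mathbb E[\Psi\mid\mathcal F]\|^2\ge0$ and applying (15) gives

$$
\mathbb E\|T\|^2\ge2\,\mathbb E\langle T,\Psi\rangle-\mathbb E\Psi_J^2-6\gamma n/b .
$$

Because $\Psi$ is a function of $y$,

$$
\mathbb E\langle T,\Psi\rangle=\mathbb E\langle m+\beta,\Psi\rangle=\mathbb E\Psi_J+\mathbb E\langle\beta,\Psi\rangle .
$$

We also have $\mathbb E\|T-m\|^2=\mathbb E\|T\|^2-\mathbb E\|m\|^2-2\,\mathbb E\langle\beta,m\rangle$ and $\mathbb E\|m\|^2=1-\operatorname{mmse}(\sigma)$. Together these yield

$$
\mathbb E\|T-m\|^2\ge\operatorname{mmse}(\sigma)-\mathbb E(1-\Psi_J)^2-\frac{6\gamma n}b+2\,\mathbb E\langle\beta,\Psi-m\rangle. \tag{16}
$$

**Step 3: Integrate over noise levels.**

Let $\Gamma=4\log N$. By (12), $\operatorname{mmse}=\Pr(x\ne x')\le\frac N2e^{-\gamma/4}$. With (1), this gives

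$$
\int_0^\Gamma\operatorname{mmse}\,d\gamma\ge2\log N-2 .
$$

The variable $\log w(\zeta_J)$ has law $\mathcal N(\gamma/2,\gamma)$. The integral of its density over $\gamma$ is the Green function of Brownian motion with drift $\frac12$:

$$
\int_0^\infty\frac{e^{-(u-\gamma/2)^2/2\gamma}}{\sqrt{2\pi\gamma}}\,d\gamma=2\min(1,e^u).
$$

Splitting the next integral at $u=0$ and $u=\log b$, we find

$$
\int_0^\infty\mathbb E(1-a(\zeta_J))^2d\gamma=\int_{\mathbb R}\frac{2\min(1,e^u)\,b^2}{(e^u+b)^2}\,du\le2\log b+3 .
$$

Also $(1-\Psi_J)^2\le(1-a(\zeta_J))^2+3/b$.

The function $w$ is the density of $\zeta_J$ relative to $g$, so

$$
\int_0^\infty\mathbb Ea(g)^2d\gamma=\int_0^\infty\mathbb E\frac{w(\zeta_J)}{(w(\zeta_J)+b)^2}\,d\gamma\le\int_{\mathbb R}\frac{2e^u}{(e^u+b)^2}\,du=\frac2b .
$$

Since $\|m\|\le1$ and $|\Psi_J|\le1$, we have $\mathbb E\|\Psi-m\|^2\le4+2N\,\mathbb Ea(g)^2$. Its integral over $[0,\Gamma]$ is at most $4\Gamma+4N/b$.

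Now integrate (16) over $[0,\Gamma]$, applying Cauchy–Schwarz to the last term:

$$
\mathcal V_T+\mathcal B_T\ge2\log\frac Nb-5-\frac{3\Gamma}b-\frac{3n\Gamma^2}b-2\sqrt{\delta\Big(4\Gamma+\frac{4N}b\Big)} .
$$

Choose $b=\max\{n\Gamma^2,\delta N\}$. Since $\Gamma\ge4$ and $\delta\Gamma\le4$, the last three terms are at most $1$, $3$ and $2\sqrt{20}<9$ in absolute value. As $\mathcal B_T\le1$, we obtain $\mathcal V_T\ge2\log(N/b)-19$. The theorem follows from $\Gamma^2=16\log^2N$ and $2\log16<6$. ∎

### B.6 Proof of Theorem 4

Take $c=e^{-26}$, so that $\log(1/\delta)\ge26$. Datasets with one point are trivial.

**Unbiased targets.** On a dataset of $N'\le N$ points, STF with $\lceil(N')^{1-\varepsilon}\rceil$ references suffices by Proposition 1(a). Conversely, Theorem 3 with $\delta=0$ requires

$$
2\varepsilon\log N\ge2\log\frac{N}{n\log^2N}-25 .
$$

This gives $n\ge e^{-12.5}N^{1-\varepsilon}/\log^2N$.

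**General upper bound.** If $\Lambda=\log N$, use the whole dataset as the batch. Otherwise $\varepsilon>1/\log N$, and so $\delta\le c\varepsilon$. Apply Theorem 2 with

$$
\eta=\frac\varepsilon8,\qquad K=\Big\lceil\frac1\eta\log\frac{4\log N}\delta\Big\rceil,\qquad L=\Big\lceil\frac4\delta\big(16eK(K+\log N)\big)^K\Big\rceil .
$$

For every $2\le N'\le N$ we have $\Delta_{N'}\le\delta$. Since $\mathcal V_{\rm DSM}\ge2\log2$, some stored table has

$$
\mathcal B_{\rm HTF}\le\delta,\qquad \mathcal V_{\rm HTF}\le\tfrac\varepsilon2\mathcal V_{\rm DSM}+2\delta\le\varepsilon\mathcal V_{\rm DSM}.
$$

As $4\log N\le1/\delta$, we have $K\le C\Lambda\le C\log N$. Therefore $\log n\le\log(2LK^2)\le C\Lambda\log\log N$.

**General lower bound.** Let $M=\lfloor e^{\Lambda/2}\rfloor\le N$. If $M<3$, the bound holds once $C$ is large enough. Otherwise apply Theorem 3 to $M$ basis vectors, which is allowed because $\delta\le1/\log M$. Any admissible target satisfies

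$$
2\varepsilon\log M\ge2\log\min\Big\{\frac M{n\log^2M},\ \frac1\delta\Big\}-25 .
$$

The minimum cannot equal $1/\delta$. This is clear for $\delta=0$. For $\delta>0$, it follows from $2\varepsilon\log M\le\log(1/\delta)$ and $\log(1/\delta)\ge26$. Hence

$$
\log n\ge(1-\varepsilon)\log M-2\log\log M-12.5\ge\frac\Lambda4-2\log\Lambda-C\ge\frac\Lambda5-C .
$$

∎
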